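# Distribution Estimation under Pointwise Maximal Leakage with an Unknown Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a distribution on $k$ symbols from locally randomized reports, each of which must have pointwise maximal leakage at most $\varepsilon$. This constraint is defined relative to the distribution being estimated. Existing mechanisms therefore use prior knowledge or raw samples, or fall back on local differential privacy, which for $\varepsilon\le1$ needs order $k^2/(\varepsilon^2\alpha^2)$ users to reach $\ell_1$ error $\alpha$. We propose a protocol that sees only the randomized reports, satisfies the constraint for all users with probability $1-\delta$, and needs

$$O\Big(\frac{k^2}{\varepsilon\alpha^2}+\frac{k}{\varepsilon^2\alpha^2}+\frac{k\sqrt{\log(k/\delta)}}{\varepsilon^2\alpha}\Big)$$

users. We determine the minimax risk up to universal constants, for all sample sizes, alphabet sizes, privacy levels, failure probabilities $\delta\le1/2$, and numbers of rounds. One round gives no improvement over local differential privacy, and each further round can give a polynomial improvement. Finally, we show that with enough users our protocol estimates each probability below $1/2$ as accurately, up to a constant, as any protocol designed for the true distribution.

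**Keywords:** local privacy, pointwise maximal leakage, distribution estimation, minimax rates, interaction

## 1 Introduction

In the *local model* of private data analysis (Warner, 1965; Kasiviswanathan et al., 2011), each user randomizes their datum before reporting it to a curator. The basic statistical task is to estimate the distribution $P$ of the data. The usual requirement is *local differential privacy* (LDP): the likelihoods of a report under any two inputs differ by a factor of at most $e^\varepsilon$. For $\varepsilon\le1$ and an alphabet of size $k$, this reduces the effective sample size from $n$ to $n\varepsilon^2/k$ (Duchi et al., 2018; Ye and Barg, 2018), and interaction does not help (Acharya et al., 2022).

Evfimievski et al. (2003) introduced this condition to prevent *privacy breaches*, such as a report that makes an unlikely property of a user likely. *Pointwise maximal leakage* (PML) (Saeidian et al., 2023) measures such upward breaches directly. It requires that no report raise the probability of any event by a factor of more than $e^\varepsilon$. PML permits more informative reports than LDP, because a report may rule out a rare event altogether. However, it depends on the prior $P$, and LDP is what one obtains by imposing it for every prior.

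For estimation, this dependence is circular. The curator must know which events are rare in order to choose a mechanism, and can learn this only by deploying one. Previous work avoids the circle by assuming that $P$, a restricted class containing it, or an unprotected sample is available. To our knowledge, it was not known whether a curator with none of these can improve on the LDP rate, or what the optimal rate is.

We answer both questions. After formulating the problem in Section 2, we discuss earlier work and state the minimax rate in Section 3. We propose a protocol, called Pessimistic Tree Descent (PTD), in Section 4.1, analyze it in Section 4.2, and give a matching lower bound in Section 4.3. Section 4.4 covers two-sided constraints and large $\varepsilon$. In Section 5, we compare PTD with protocols that are tailored to the true distribution.

## 2 Problem Formulation

**Notation.** We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the distributions on $[k]$, and $e_x$ for the point mass at $x$. The entries of $P\in\Delta_k$ are $p_x$. A *channel* $Q$ maps $x\in[k]$ to a distribution $Q(\cdot|x)$ on a finite set, and $QP=\sum_xp_xQ(\cdot|x)$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Throughout, $k\ge2$ and $\delta\in(0,1/2]$.

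Users $t\in[n]$ hold independent samples $X_t$ from an unknown $P\in\Delta_k$. A *protocol* selects a channel $Q_t$ as a function of a public random seed $\omega$ and the earlier reports, and user $t$ reports $Y_t\sim Q_t(\cdot|X_t)$. It ends by computing an estimate $\widehat P$ from $(\omega,Y_{1:n})$. The protocol has *$R$ rounds* if the users are divided in advance into $R$ consecutive, possibly empty, batches, and each channel depends only on $\omega$ and the reports of earlier batches. Taking $R=n$ imposes no restriction.

**Definition 1 (PML).** A channel $Q$ is $\varepsilon$-PML at $P$ if

$$Q(y|x)\le e^\varepsilon\,QP(y)\qquad\text{for all $y$ and all $x$ with $p_x>0$.}$$

**Definition 2 (private protocol).** Let $\mathcal S_P$ be the event that all of $Q_1,\dots,Q_n$ are $\varepsilon$-PML at $P$. A protocol is $(\varepsilon,\delta)$-private if $\mathbb P_P(\mathcal S_P)\ge1-\delta$ for every $P\in\Delta_k$.

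This guarantee covers the whole transcript. Given $(\omega,Y_{1:n})$, the data are independent, and $X_t=x$ has probability $p_xQ_t(Y_t|x)/Q_tP(Y_t)$. On $\mathcal S_P$, this is at most $e^\varepsilon p_x$. Our object of study is the *minimax risk*

$$\mathcal R=\inf\ \sup_{P\in\Delta_k}\mathbb E_P\|\widehat P-P\|_1,$$

where the infimum is over $(\varepsilon,\delta)$-private protocols with $n$ users and $R$ rounds. We will show that it is governed by the following quantity.

**Definition 3 (resolution).** For $\varepsilon\in(0,1]$, let

$$L=\log\frac k\delta,\qquad g=\min\Big\{1,\frac{L}{n\varepsilon^2}\Big\},\qquad\kappa=1-2^{1-R}.$$

The resolution of the problem is $\rho=\max\{\varepsilon,\,1/k,\,g^\kappa\}$.

## 3 Related Work

For a known prior, Grosse et al. (2024) characterize utility-maximizing PML mechanisms. Several papers allow an uncertain prior. Jiang et al. (2021) consider a given set of priors for *local information privacy*, the two-sided version of Definition 1. Grosse et al. (2025) build such a set from an empirical distribution, which requires samples of the data. Grosse et al. (2026) study contraction and inference for a class of uniformly bounded distributions. In our setting $P$ is arbitrary, and all information about it passes through constrained channels.

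*Maximal leakage* (Issa et al., 2020) is a prior-free average over reports, and Nam et al. (2024) study one-bit distribution estimation under it. Unlike PML, it allows an occasional report to reveal the datum.

Several of our ingredients have precedents. Reports that name values the user does not hold appear in negative surveys (Esponda and Guerrero, 2009), and the high-privacy mechanism of Grosse et al. (2024) is a prior-weighted version of them. Random subsets (Ye and Barg, 2018), trees (Bassily et al., 2017), and localization followed by refinement (Chen et al., 2021) are standard in distributed estimation. We keep each channel feasible by shrinking it toward a safe one until an upper confidence bound on a linear cost meets its threshold. This technique comes from bandits with stage-wise constraints (Pacchiano et al., 2025; see also Amani et al., 2019). Our schedule of rounds resembles those for batched bandits (Perchet et al., 2016; Gao et al., 2019).

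### 3.1 Summary of Results

**Theorem 4 (minimax risk).** For all $n,R\ge1$ and $\varepsilon\in(0,1]$,

$$\mathcal R\asymp\min\Big\{1,\ \frac{k\sqrt\rho}{\varepsilon\sqrt n}\Big\}.$$

The theorem follows from Theorems 8 and 9 below. The LDP rate is the same expression with $\rho=1$.

The table gives the resulting number of users needed for error $\alpha$, up to constants. It assumes that $\alpha$ is below a universal constant and that $L\le k^2/\alpha^2$. We write $n_0=k^2/(\varepsilon\alpha^2)+k/(\varepsilon^2\alpha^2)$.

| Constraint | Rounds | Number of users | At $\varepsilon=\delta=1/k$, fixed $\alpha$ |
|---|---|---|---|
| LDP (known) | any | $k^2/(\varepsilon^2\alpha^2)$ | $k^4$ |
| PML | 1 | $k^2/(\varepsilon^2\alpha^2)$ | $k^4$ |
| PML | 2 | $n_0+(k/\alpha)^{4/3}L^{1/3}/\varepsilon^2$ | $k^{10/3}\log^{1/3}k$ |
| PML | 3 | $n_0+(k/\alpha)^{8/7}L^{3/7}/\varepsilon^2$ | $k^{22/7}\log^{3/7}k$ |
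| PML | unrestricted | $n_0+(k/\alpha)L^{1/2}/\varepsilon^2$ | $k^3\log^{1/2}k$ |

The term $n_0$ is necessary even when $P$ is known to be nearly uniform. The remaining term is the cost of not knowing the prior.

## 4 Estimation with High Probability Privacy

We assume $\varepsilon\le1$ unless stated otherwise, and set $\tau=\varepsilon/2$.

### 4.1 Algorithm

Consider a partition of $[k]$ into *blocks*, each of which is further partitioned into *cells*. Give each block $b$ a weight $q_b\ge4\tau$, with $\sum_bq_b=4$. A report is a pair $y=(b,S)$, where $S$ is a set of cells of $b$. Let $\nu$ be the law of the report obtained by drawing $b$ with probability $q_b/4$ and including each of its cells in $S$ independently with probability $1/2$. We define the *denial channel* as

$$Q(y|x)=\nu(y)\,\frac{1-f_y(x)}{1-\tau/8},\qquad f_{(b,S)}(x)=\frac{\tau}{q_b}\,\mathbf 1\{\text{the cell of $x$ is in $S$}\}.\tag{1}$$

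A user can sample from it by drawing $y\sim\nu$, rejecting with probability $f_y(x)$, and repeating until a draw is accepted. The report is thus weak evidence that $x$ lies outside $S$. A larger weight makes this evidence weaker, but makes the block proportionally more likely to be reported.

For a cell $c$, let $\sigma_c(b,S)$ be $0$ if $c\not\subseteq b$, $-1$ if $c\in S$, and $+1$ otherwise. We estimate $P(c)$ by

$$W_c(y)=\frac{8-\tau}{\tau}\,\sigma_c(y).\tag{2}$$

**Proposition 5.** Equation (1) defines a channel with the following properties.

(a) If $P(b)\le q_b$ for every block $b$, then $Q$ is $\varepsilon$-PML at $P$.

(b) For every $P$ and every cell $c\subseteq b$, if $Y\sim QP$, then $\mathbb EW_c(Y)=P(c)$, $\ \mathbb EW_c(Y)^2\le16q_b/\tau^2$, and $|W_c(Y)-P(c)|\le8/\tau$.

**Proof** See Appendix A. ∎

Privacy therefore needs weights that are upper bounds on the block masses, while accuracy needs small weights. PTD starts with one block. In each round, it uses the current weights to obtain upper confidence bounds on a finer partition.

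**Partitions.** We order $[k]$ by a uniformly random permutation and repeatedly split every part into two halves whose sizes differ by at most one. For each power of two $B\le k$, this gives a partition $\mathcal P_B$ into $B$ nonempty parts of size at most $\lceil k/B\rceil$. These partitions are nested.

**Schedule.** Let $C_0=2^{14}$, and let $B=2^s$ be the largest power of two such that

$$B\le\max\Big\{1,\ \min\Big\{k,\ \frac1\varepsilon,\ \Big(\frac{n\varepsilon^2}{16C_0L}\Big)^{\kappa}\Big\}\Big\}.\tag{3}$$

Then $1/B\le32C_0\rho$. If $B=1$, set $J=1$ and $B_1=1$. Otherwise $R\ge2$, and we define

$$d=\Big\lceil\frac{s}{2^{R-1}-1}\Big\rceil,\qquad s_i=\max\{0,\ s-(2^i-1)d-i\}\quad(i\ge0).$$

Let $J-1$ be the first index $i$ with $s_i=0$, and let $B_r=2^{s_{J-r}}$. Thus $1=B_1<\dots<B_J=B$. Round $r<J$ has

$$n_r=\Big\lfloor\frac{C_0L\,B_{r+1}^2}{\varepsilon^2B_r}\Big\rfloor$$

users, and round $J$ has the remaining $n_J$ users.

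> **Algorithm 1: Pessimistic Tree Descent (PTD)**
>
> 1. Give the single block of $\mathcal P_1$ the weight $q^{(1)}=4$.
> 2. For $r=1,\dots,J-1$:
>    - Run (1) on $n_r$ users, with blocks $\mathcal P_{B_r}$, cells $\mathcal P_{B_{r+1}}$ and weights $q^{(r)}$. Let $\overline W_c$ be the average of (2).
>    - For each cell $c\subseteq b$, set $w_c=q_b^{(r)}B_r/(8B_{r+1})$.
>    - Find a probability vector $\tilde p$ on the cells with $|\tilde p_c-\overline W_c|\le w_c$ for all $c$. If none exists, take $\tilde p$ uniform.
>    - Set $q_c^{(r+1)}=\tilde p_c+2w_c+2/B_{r+1}$.
> 3. Run (1) on the remaining users, with blocks $\mathcal P_B$, singleton cells and weights $q^{(J)}$. Return $\widehat p_x=\overline W_{\{x\}}$.

The weights are always admissible. If $q^{(r)}$ sums to $4$, then $\sum_cw_c=1/2$, so $q^{(r+1)}$ also sums to $4$. Moreover, $q_b^{(r)}\ge2/B_r\ge2\varepsilon=4\tau$. In particular $f_y\le1/4$, so every channel of PTD is $\log(4/3)$-LDP even if a confidence bound fails.

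### 4.2 Risk Analysis

We first check that the schedule fits within the available rounds and users.

**Lemma 6.** We have $J\le R$ and $n_J\ge n/2$.

**Proof** See Appendix A. ∎

Next, we define the event

$$\mathcal E=\big\{|\overline W_c-P(c)|\le w_c\ \text{ for all $r<J$ and all $c\in\mathcal P_{B_{r+1}}$}\big\}.$$

**Lemma 7.** For every $P$, we have $\mathbb P_P(\mathcal E)\ge1-\delta/k$. On $\mathcal E$, every cell $c\subseteq b$ of a round $r<J$ satisfies

$$P(c)\le q_c^{(r+1)}\le P(c)+\frac{B_r}{2B_{r+1}}q_b^{(r)}+\frac2{B_{r+1}}.\tag{4}$$

**Proof** Conditionally on the past, the reports of round $r$ are i.i.d. By Proposition 5(b) and Bernstein's inequality, $|\overline W_c-P(c)|>w_c$ has conditional probability at most $2e^{-E}$, where

$$E=\frac{n_rw_c^2}{32q_b^{(r)}/\tau^2+16w_c/(3\tau)}\overset{(a)}{\ge}\frac{n_r\tau^2w_c^2}{33q_b^{(r)}}\overset{(b)}{\ge}\frac{n_r\varepsilon^2B_r}{4224B_{r+1}^2}\overset{(c)}{\ge}3L.$$

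Here **(a)** uses $w_c\le q_b^{(r)}/16$ and $\tau\le1$, **(b)** uses the definition of $w_c$ and $q_b^{(r)}\ge2/B_r$, and **(c)** uses the choice of $n_r$. There are at most $2k$ cells in these rounds, so $\mathcal E$ fails with probability at most $4ke^{-3L}\le\delta/k$.

On $\mathcal E$, the vector $(P(c))_c$ is a valid choice of $\tilde p$. Hence the chosen vector satisfies $|\tilde p_c-P(c)|\le2w_c$, which gives (4). ∎

**Theorem 8 (guarantee for PTD).** PTD has at most $R$ rounds and is $(\varepsilon,\delta)$-private. For every $P$ and $x$,

$$\mathbb E_P(\widehat p_x-p_x)^2\le\frac{256\,(p_x+4/B)}{n\varepsilon^2},\qquad\mathbb E_P\|\widehat P-P\|_1\le\frac{36k}{\varepsilon\sqrt{nB}}\lesssim\frac{k\sqrt\rho}{\varepsilon\sqrt n}.$$

**Proof** The number of rounds is bounded in Lemma 6. On $\mathcal E$, the weights of every round dominate the block masses by (4). Privacy follows from Proposition 5(a).

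**Bounding the weights.** Let $b_r$ be the part of $\mathcal P_{B_r}$ that contains $x$. Any other symbol lies in $b_r$ with probability at most $(\lceil k/B_r\rceil-1)/(k-1)\le1/B_r$. Thus $\mathbb EP(b_r)\le p_x+1/B_r$.

Put $a_r=B_r\,\mathbb E[q_{b_r}^{(r)}\mathbf 1_{\mathcal E}]$. Then $a_1\le4$, and (4) gives

$$a_{r+1}\le B_{r+1}p_x+3+a_r/2.$$

By induction, $a_r\le2B_rp_x+6$. Since weights never exceed $4$,

$$\mathbb Eq_{b_J}^{(J)}\le2p_x+6/B+4\delta/k\le2p_x+8/B.$$

**Bounding the error.** Given the earlier rounds, $\widehat p_x$ is unbiased with variance at most $16q_{b_J}^{(J)}/(\tau^2n_J)\le128q_{b_J}^{(J)}/(n\varepsilon^2)$. This proves the first bound. Summing over $x$ and using $B\le k$ gives $\mathbb E\|\widehat P-P\|_2^2\le1280k/(Bn\varepsilon^2)$. The second bound follows from the Cauchy–Schwarz inequality. ∎

A fixed estimate in $\Delta_k$ has error at most $2$, so this proves the upper bound of Theorem 4.

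### 4.3 Lower Bound

**Theorem 9.** Every $(\varepsilon,\delta)$-private protocol with $R$ rounds satisfies

$$\sup_P\mathbb E_P\|\widehat P-P\|_1\gtrsim\min\Big\{1,\frac{k\sqrt\rho}{\varepsilon\sqrt n}\Big\}.$$

**Proof** See Appendix B. ∎

The proof shows that a PML channel is informative about $p_x$ only if some report is strong evidence against $x$. Such a report is allowed only if $x$ is rare, and the protocol must establish this using the weaker channels that were allowed earlier. We plant more frequent symbols at a decreasing sequence of masses, which limits the progress that can be made in each round.

**Remark 10.** If $R=1$, or if $\delta\to0$ with the other parameters fixed, then $\rho=1$. Thus both interaction and a positive failure probability are necessary to improve on LDP. Few rounds suffice: once $2^{R-1}\ge\log_2\min\{k,1/\varepsilon\}$, we have $\rho\le2\max\{\varepsilon,1/k,g\}$, which gives the rate for unrestricted interaction.

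### 4.4 Extension to Two-Sided Constraints and Large $\varepsilon$

*Asymmetric local information privacy* (Zarrabian et al., 2023) adds the requirement $Q(y|x)\ge e^{-\gamma}QP(y)$ to Definition 1. The case $\gamma=\varepsilon$ is local information privacy.

**Theorem 11.**

(a) If this requirement is added with $\varepsilon\le\gamma\le1$, then Theorem 4 holds with $\rho=\max\{\varepsilon/\gamma,\,1/k,\,g^\kappa\}$.

(b) Under PML with $\varepsilon\ge1$, for every $R$, we have $\mathcal R\asymp\min\{1,\ \sqrt{k/n}+k/\sqrt{ne^\varepsilon}\}$.

**Proof** See Appendix C. ∎

Thus the improvement over LDP is specific to small $\varepsilon$, and to constraints that let beliefs fall further than they rise.

## 5 Guarantee Refinement: From the Worst Case to Every Prior

A minimax bound leaves open whether knowledge of the prior helps at particular distributions. We now show that, for large enough $n$, it improves the error on a symbol of probability at most $1/2$ by no more than a constant factor. A protocol designed for $P$ could simply output $P$, so we evaluate it at $P$ and at one nearby distribution.

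**Theorem 12.** Let $\varepsilon\le1$, $R\ge2$ and $k'=\max\{k,\lceil1/\varepsilon\rceil\}$. Assume that $n\ge\varepsilon^{-2-1/\kappa}\log(k'/\delta)$.

(a) PTD, run on the alphabet $[k']$, is $(\varepsilon,\delta)$-private and satisfies, for all $P\in\Delta_k$ and $x\in[k]$,

$$\mathbb E_P(\widehat p_x-p_x)^2\lesssim\frac{p_x+\varepsilon}{n\varepsilon^2}.$$

(b) Fix $P$ with full support and $x$ with $p_x\le1/2$. Let $P'=(1-\beta)P+\beta e_x$, where $\beta^2=(p_x+\varepsilon)/(256n\varepsilon^2)$. Consider any protocol with $\mathbb P_P(\mathcal S_P)\ge1/2$, which may depend on $P$ and $x$ and use any number of rounds. Its mean squared error on symbol $x$ is $\gtrsim(p_x+\varepsilon)/(n\varepsilon^2)$ under $P$ or under $P'$.

**Proof** See Appendix C. ∎

## 6 Conclusions

We determined the minimax risk of distribution estimation under pointwise maximal leakage when the prior is unknown. The prior can be learned from the protected reports while the constraint is enforced. Compared with LDP, this reduces the number of users by a factor of up to $\min\{k,1/\varepsilon\}$.

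As always with PML, the $\varepsilon$ guarantee concerns an observer whose prior is $P$. Against arbitrary side information, PTD provides the weaker guarantee of $\log(4/3)$-LDP. We have not optimized the constants. Our lower bounds concern Definition 2, and we do not treat the weaker requirement that constrains only the realized reports.

## Appendix A. Proofs of Section 4

**Proof of Proposition 5** For $x\in b$, we have $\sum_y\nu(y)f_y(x)=\frac{q_b}4\cdot\frac12\cdot\frac\tau{q_b}=\tau/8$. Since also $0\le f_y\le1/4$, Equation (1) defines a channel.

For (a), a report $y=(b,S)$ satisfies $\langle P,f_y\rangle\le\tau P(b)/q_b\le\tau$. As $\tau\le1/2$,

$$\frac{Q(y|x)}{QP(y)}=\frac{1-f_y(x)}{1-\langle P,f_y\rangle}\le\frac1{1-\tau}\le e^{\varepsilon}.$$

For (b), under $\nu$ and given the block, the signs of its cells are independent and uniform. Hence

$$\sum_y\nu(y)\sigma_c(y)=0,\qquad\sum_y\nu(y)\sigma_c(y)f_y(x)=-\frac\tau8\mathbf 1\{x\in c\}.$$

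It follows that $\mathbb E[\sigma_c(Y)\mid X=x]=\frac\tau{8-\tau}\mathbf 1\{x\in c\}$, so $W_c$ is unbiased. Block $b$ is reported with probability at most $2q_b/(8-\tau)$, so $\mathbb EW_c^2\le2(8-\tau)q_b/\tau^2$. Finally, $|W_c-P(c)|\le(8-\tau)/\tau+1=8/\tau$. ∎

**Proof of Lemma 6** The case $B=1$ is immediate. Otherwise $s_{R-1}=0$, so $J\le R$. For $i\le J-2$, we have $s_i=s-(2^i-1)d-i$, and therefore $2s_i-s_{i+1}\le s+d+1-i$. Since $s+d\le s/\kappa+1$,

$$\sum_{r<J}\frac{B_{r+1}^2}{B_r}=\sum_{i=0}^{J-2}2^{2s_i-s_{i+1}}\le2^{s+d+2}\le8B^{1/\kappa}\le\frac{n\varepsilon^2}{2C_0L},$$

where the last step uses (3). Hence $\sum_{r<J}n_r\le n/2$. ∎

## Appendix B. Lower Bounds

### B.1 Exposure and Change of Measure

We define the *exposure* of a symbol $x$ in a channel $Q$ as

$$\theta_x(Q)=\max_y\Big(1-\frac{Q(y|x)}{\max_zQ(y|z)}\Big),$$

ignoring outputs that no input can produce. Exposure does not depend on the prior.

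**Lemma 13.** Let $\varepsilon>0$, let $P$ have full support, and let $Q$ be $\varepsilon$-PML at $P$. Then

$$\theta_x(Q)\le\min\{1,\varepsilon/p_x\},\qquad\chi^2\big(Q(\cdot|x)\,\|\,QP\big)\le(e^\varepsilon-1)\,\theta_x(Q).$$

**Proof** Let $m_y=\max_zQ(y|z)$. We have $e^{-\varepsilon}m_y\le QP(y)\le m_y-p_x(m_y-Q(y|x))$. Thus $p_x\theta_x(Q)\le1-e^{-\varepsilon}\le\varepsilon$.

For $Y\sim QP$, the variable $V=Q(Y|x)/QP(Y)-1$ has mean zero and lies in $[-\theta_x(Q),\,e^\varepsilon-1]$. Taking the expectation of $(e^\varepsilon-1-V)(V+\theta_x(Q))\ge0$ bounds $\mathbb EV^2$ as claimed. This is the inequality of Bhatia and Davis (2000). ∎

A private protocol may use arbitrary channels with probability $\delta$, so we compare stopped transcripts. Fix a horizon $m\le n$ and sets of channels $\mathcal Q_t$. The *exit time* $t_*$ is the first $t$ with $Q_t\notin\mathcal Q_t$, or $\infty$ if there is none. The *stopped transcript* consists of $\omega$ and the reports $Y_t$ with $t\le\min\{m,t_*-1\}$.

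**Lemma 14.** Let $D(P,P')=\sum_{t\le m}\sup_{Q\in\mathcal Q_t}\mathrm{KL}(QP\|QP')$. For every event $E$ determined by the stopped transcript and every $\lambda>0$,

$$|\mathbb P_P(E)-\mathbb P_{P'}(E)|\le\sqrt{D(P,P')/2},\qquad\lambda\,\mathbb P_P(E)\le D(P,P')+e^\lambda\,\mathbb P_{P'}(E).$$

**Proof** Pad the stopped transcript to length $m$ with a dummy symbol. The event $\{t<t_*\}$ is determined before report $t$. By the chain rule, the divergence between the two laws is

$$\sum_{t\le m}\mathbb E_P\big[\mathbf 1\{t<t_*\}\,\mathrm{KL}(Q_tP\|Q_tP')\big]\le D(P,P').$$

The first claim is now Pinsker's inequality. The second follows from the Donsker–Varadhan inequality applied to $\lambda\mathbf 1_E$, together with $\log(1+z)\le z$. ∎

### B.2 Small Exposure Implies Large Risk

A *contamination* is a random nonnegative vector $U\in\mathbb R^k$ whose total mass is deterministic and at most $1$. Put $Z=1+\|U\|_1$ and $P^{\pi,U}=(\pi+U)/Z$ for $\pi\in\Delta_k$.

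We say that a protocol is *$\theta$-confined* by $U$ if the following holds for every $\pi$ with $\min_z\pi_z\ge1/(2k)$. For $x$ uniform on $[k]$ and independent of $U$, and for $P=P^{\pi,U}$,

$$\mathbb E_{x,U}\,\mathbb P_P\Big(\mathcal S_P\cap\big\{\max_t\theta_x(Q_t)>\theta\big\}\Big)\le\frac1{24}.\tag{5}$$

**Lemma 15.** Let $\varepsilon,\theta>0$. An $(\varepsilon,\delta)$-private protocol that is $\theta$-confined by some contamination has worst-case risk at least $a/24$, where

$$a=\min\Big\{\frac12,\ \frac{k}{32\sqrt{n(e^\varepsilon-1)\theta}}\Big\}.$$

**Proof** We use Assouad's method. For $v\in\{\pm1\}^{\lfloor k/2\rfloor}$, let $\pi^v$ give masses $(1+av_i)/k$ and $(1-av_i)/k$ to the symbols $2i-1$ and $2i$. If $k$ is odd, the last symbol has mass $1/k$.

Given $U$, the restriction of $P^{\pi^v,U}$ to pair $i$ depends only on $v_i$. Its two possible values are at $\ell_1$ distance $4a/(kZ)\ge2a/k$. Let $\widehat v_i$ index the one closer to the restriction of $\widehat P$, with a fixed rule for ties. Then

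$$\|\widehat P-P^{\pi^v,U}\|_1\ge\frac ak\sum_i\mathbf 1\{\widehat v_i\ne v_i\}.\tag{6}$$

Fix $v$, $U$ and $i$. Let $P=P^{\pi^v,U}$, and obtain $P'$ by flipping $v_i$. Let every $\mathcal Q_t$ consist of the channels that are $\varepsilon$-PML at $P$ and have exposure at most $\theta$ at both symbols of pair $i$. For these channels, Lemma 13 gives

$$\mathrm{KL}(QP'\|QP)\le\chi^2(QP'\|QP)\le\frac{4a^2}{k^2}\sum_y\frac{(Q(y|2i-1)-Q(y|2i))^2}{QP(y)}\le\frac{16a^2(e^\varepsilon-1)\theta}{k^2}.$$

Thus $D(P',P)\le1/64$ for the horizon $m=n$. Applying Lemma 14 to the event $\{t_*=\infty,\ \widehat v_i=v_i\}$ yields

$$\mathbb P_P(t_*=\infty)\le\mathbb P_P(\widehat v_i\ne v_i)+\mathbb P_{P'}(\widehat v_i=v_i)+\frac18.\tag{7}$$

Now average over $U$ and over uniform $v$ and $i$. By privacy and (5), the average of $\mathbb P_P(t_*<\infty)$ is at most $\frac12+\frac{k}{24\lfloor k/2\rfloor}\le\frac58$. The two error probabilities in (7) have the same average, which is therefore at least $1/8$. By (6), the average risk is at least $a\lfloor k/2\rfloor/(8k)\ge a/24$. ∎

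### B.3 Exposure Grows Slowly

**Lemma 16.** Let $\varepsilon\le1$, $n\varepsilon^2\ge k$ and $\zeta=10^{-14}$. Every $(\varepsilon,\delta)$-private protocol with $R$ rounds is $\theta$-confined by some contamination, with $\theta=4\varepsilon/(\zeta g^\kappa)$.

**Proof** We divide the users into intervals $I_1,\dots,I_K$, with horizons $m_j$ and mass levels $\eta_j$.

**Case 1: $g^{2^{1-R}}\le1/2$.** Let $K=R$, let $I_j$ be round $j$, and put $m_j=\sum_{i<j}|I_i|$ and $\eta_j=\zeta g^{1-2^{1-j}}$. For $j<K$,

$$\eta_{j+1}/\eta_j=g^{2^{-j}}\le1/2,\qquad\eta_{j+1}^2/\eta_j=\zeta g.\tag{8}$$

**Case 2: $g^{2^{1-R}}>1/2$.** Let $K=1$, $I_1=[n]$, $m_1=n$ and $\eta_1=\zeta g$.

In both cases $\eta_1\le\zeta$ and $\eta_K\ge\zeta g^\kappa/2$. Hence $2\varepsilon/\eta_j\le\theta$ for all $j$.

**The contamination.** Let $h_j=\lfloor\eta_j^{-1/2}\rfloor$. Draw independent uniform symbols $u_{j,l}\in[k]$ for $j\le K$ and $l\le h_j$, and set

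$$U=\sum_j\eta_j\sum_le_{u_{j,l}}.$$

Then $\|U\|_1\le\sum_j\sqrt{\eta_j}\le4\sqrt\zeta$, so $Z+\eta_j\le2$ for all $j$.

Fix $\pi$, and let $x$ and $P=P^{\pi,U}$ be as in (5). For $t\in I_j$, let $\mathcal Q_t$ consist of the channels that are $\varepsilon$-PML at $P$ and satisfy $\theta_x(Q)\le2\varepsilon/\eta_j$. Define

$$E_j=\{t_*\in I_j\text{ and $Q_{t_*}$ is $\varepsilon$-PML at $P$}\}.$$

The event in (5) is contained in $\bigcup_jE_j$. Moreover, $E_j$ is determined by the stopped transcript with horizon $m_j$. In Case 1, this is because all channels of round $j$ are fixed by the earlier rounds. In Case 2, it is because $Q_{t_*}$ is fixed by the reports before $t_*$.

We compare $P$ with the distribution in which $x$ is planted at level $j$:

$$P_j^+=\frac{\pi+U+\eta_je_x}{Z+\eta_j}.$$

**Bounding the probability under $P_j^+$.** Put $u_{j,0}=x$, and call $l\in\{0,\dots,h_j\}$ *exposed at time $t$* if $\theta_{u_{j,l}}(Q_t)>2\varepsilon/\eta_j$. Let $F_l$ be the event that some index is exposed during $I_j$, and that $l$ is the only exposed index at the first such time. These events are disjoint.

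Each $u_{j,l}$ has $P_j^+$-mass at least $\eta_j/2$. By Lemma 13, each $F_l$ implies a violation of PML at $P_j^+$. Therefore $\sum_l\mathbb P_{P_j^+}(F_l)\le\delta$. The symbols $u_{j,0},\dots,u_{j,h_j}$ are exchangeable and $P_j^+$ is symmetric in them, so all terms of this sum have the same expectation.

For $l\ge1$, the symbol $u_{j,l}$ also has $P$-mass at least $\eta_j/2$. On $E_j$, all channels up to and including time $t_*$ are $\varepsilon$-PML at $P$, so none of these indices is exposed by then. Index $0$ is exposed at $t_*$ and at no earlier time of $I_j$. Hence $E_j\subseteq F_0$, and

$$\mathbb E_{x,U}\,\mathbb P_{P_j^+}(E_j)\le\frac\delta{h_j+1}\le\delta\sqrt{\eta_j}.\tag{9}$$

**Bounding the divergence.** We have $P_j^+=(1-\beta)P+\beta e_x$ with $\beta\le\eta_j\le1/2$. For $t\in I_i$ and $Q\in\mathcal Q_t$, Lemma 13 and $e^\varepsilon-1\le2\varepsilon$ give

$$\mathrm{KL}(QP\|QP_j^+)\le\chi^2(QP\|QP_j^+)\le\frac{\beta^2}{1-\beta}\,\chi^2\big(Q(\cdot|x)\|QP\big)\le\frac{8\varepsilon^2\eta_j^2}{\eta_i}.$$

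Let $D_j$ be the sum of these bounds over $t\le m_j$. In Case 1, (8) implies

$$\sum_jD_j=8\varepsilon^2\sum_{i<K}\frac{|I_i|}{\eta_i}\sum_{j>i}\eta_j^2\le\frac{32}3\,\zeta g\,n\varepsilon^2\le11\zeta L.$$

In Case 2, $D_1=8\zeta gn\varepsilon^2\le11\zeta L$ as well.

**Combining the bounds.** For $j=1$ in Case 1, the horizon is zero. Thus $E_1$ has the same probability under $P$ and $P_1^+$, and by (9) its average is at most $\sqrt\zeta$.

Every other level satisfies $\eta_j\le\sqrt g$. Since $g\le L/k$ and $L\le e^{L/2}$,

$$\delta\sqrt{\eta_j}\le(\delta L/k)^{1/4}=(Le^{-L})^{1/4}\le e^{-L/8}.$$

With $\lambda=L/16$, this gives $e^\lambda\delta\sqrt{\eta_j}\le(\delta\sqrt{\eta_j})^{1/2}\le\eta_j^{1/4}$. We apply the second inequality of Lemma 14 for each fixed $(x,U)$, average, and use (9). As $L\ge1$ and $\sum_j\eta_j^{1/4}\le7\zeta^{1/4}$,

$$\sum_j\mathbb E_{x,U}\,\mathbb P_P(E_j)\le\sqrt\zeta+\frac{16}L\sum_j\big(D_j+\eta_j^{1/4}\big)\le\sqrt\zeta+176\zeta+112\zeta^{1/4}\le\frac1{24}.$$

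This proves (5). ∎

**Proof of Theorem 9** By Lemma 13, every protocol is $\theta$-confined by $U=0$ with $\theta=\min\{1,2k\varepsilon\}$. Lemma 15 then bounds its risk below by a constant multiple of

$$\min\Big\{1,\ \frac{k\sqrt{\max\{\varepsilon,1/k\}}}{\varepsilon\sqrt n}\Big\}.$$

This step uses only distributions within a factor of two of uniform. If $n\varepsilon^2<k$, the bound is already a constant. Otherwise, Lemmas 15 and 16 give the same bound with $g^\kappa$ in place of $\max\{\varepsilon,1/k\}$. The larger of the two bounds is the claimed one. ∎

## Appendix C. Extensions

**Proof of Theorem 11** For the upper bound in (a), replace $1/\varepsilon$ by $\gamma/\varepsilon$ in (3). Then $f_y\le\tau B/2\le\gamma/4$, so $Q(y|x)/QP(y)\ge1-\gamma/4\ge e^{-\gamma}$. The analysis of PTD is unchanged, and $1/B\lesssim\rho$ for the new $\rho$.

For the lower bound, Theorem 9 still applies. In addition, a channel that satisfies both constraints at a distribution with full support has exposures at most $1-e^{-\varepsilon-\gamma}\le2\gamma$. The proof of Lemma 15 remains valid when $\mathcal S_P$ includes both constraints. With $U=0$ and $\theta=2\gamma$, it gives the bound $\min\{1,k/\sqrt{n\varepsilon\gamma}\}$ up to a constant. This is the term $\varepsilon/\gamma$ of $\rho$.

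For (b), Lemma 15 with $U=0$ and $\theta=1$ gives $\mathcal R\gtrsim\min\{1,k/\sqrt{ne^\varepsilon}\}$. The classical bound $\mathcal R\gtrsim\min\{1,\sqrt{k/n}\}$ holds even without privacy. Conversely, for $\varepsilon\ge1$ there are one-round $\varepsilon$-LDP protocols with expected $\ell_1$ error $\lesssim\sqrt{k/n}+k/\sqrt{ne^\varepsilon}$ (Ye and Barg, 2018; Acharya et al., 2019). An $\varepsilon$-LDP channel is $\varepsilon$-PML at every $P$. ∎

**Proof of Theorem 12** Under the assumption on $n$, the resolution for the alphabet $[k']$ equals $\varepsilon$. Thus $1/B\lesssim\varepsilon$, and (a) follows from Theorem 8.

For (b), note that $n\varepsilon^2\ge1$, so $\beta<1$. Let every $\mathcal Q_t$ consist of the channels that are $\varepsilon$-PML at $P$. By Lemma 13, they satisfy $\theta_x(Q)\le2\varepsilon/(p_x+\varepsilon)$ and

$$\mathrm{KL}(QP'\|QP)\le\beta^2\chi^2\big(Q(\cdot|x)\|QP\big)\le\frac{4\beta^2\varepsilon^2}{p_x+\varepsilon}=\frac1{64n}.$$

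Test between $P$ and $P'$ by choosing the one whose mass at $x$ is closer to $\widehat p_x$. As in (7), the two error probabilities sum to at least $1/2-1/8=3/8$. The two masses differ by $\beta(1-p_x)\ge\beta/2$. Hence one of the two mean squared errors is at least $\frac3{16}(\beta/4)^2$. ∎

## References

J. Acharya, Z. Sun, and H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. *AISTATS*, 2019.

J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. *IEEE Transactions on Information Theory*, 2022.

S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical locally private heavy hitters. *NeurIPS*, 2017.

R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 2000.

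W.-N. Chen, P. Kairouz, and A. Özgür. Pointwise bounds for distribution estimation under communication constraints. *NeurIPS*, 2021.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018.

F. Esponda and V. Guerrero. Surveys with negative questions for sensitive items. *Statistics & Probability Letters*, 2009.

A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. *PODS*, 2003.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

L. Grosse, S. Saeidian, and T. Oechtering. Extremal mechanisms for pointwise maximal leakage. *IEEE Transactions on Information Forensics and Security*, 2024.

L. Grosse, S. Saeidian, M. Skoglund, and T. Oechtering. Privacy mechanism design based on empirical distributions. arXiv preprint, 2025.

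L. Grosse, S. Saeidian, T. Oechtering, and M. Skoglund. Contraction and statistical inference under privacy for uniformly bounded distributions. arXiv:2609.28297, 2026.

I. Issa, A. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.

B. Jiang, M. Seif, R. Tandon, and M. Li. Context-aware local information privacy. *IEEE Transactions on Information Forensics and Security*, 2021.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

S.-H. Nam, V. Tan, and S.-H. Lee. Optimal private discrete distribution estimation with 1-bit communication. *IEEE Transactions on Information Forensics and Security*, 2024.

A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. *Journal of Machine Learning Research*, 26, 2025.

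V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

S. Saeidian, G. Cervia, T. Oechtering, and M. Skoglund. Pointwise maximal leakage. *IEEE Transactions on Information Theory*, 2023.

S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 2018.

M. Zarrabian, N. Ding, and P. Sadeghi. On the lift, related privacy measures, and applications to privacy–utility trade-offs. *Entropy*, 2023.
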